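# Rates of Convergence for the Functional Sieve Bootstrap of the Partial Sum Process with an Application to Change-Point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract** The functional sieve bootstrap (FSB) fits an autoregression of order $p$ to $m$ estimated principal components. Paparoditis, Wegner and Wendler proved its consistency for the partial sum process, without a rate and under conditions that force $p=o(n^{1/14})$ and $m=o(n^{1/42})$. We bound its error in the Wasserstein distance on path space. For light-tailed processes that are weakly dependent and nondegenerate uniformly over directions, the error is at most $\sqrt{d_mp/n}+p^{-s}+(\sum_{j>m}\lambda_j)^{1/2}$, up to logarithms. Here $s$ is the smoothness of the spectral density, the $\lambda_j$ are the covariance eigenvalues, and $d_m$ is of order $m$ if these decay polynomially or geometrically. The FSB is thus consistent with $mp$ almost as large as $n$, beyond which it cannot be computed. On classes with finite rank or geometric decay it is minimax optimal up to logarithms. We also prove consistency without the uniformity over directions, assuming only $q>2$ moments and no eigenvalue gaps. Error bounds for the CUSUM test follow.

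## 1 Introduction

Let $X_1,\dots,X_n$ be observations of a centered stationary process with values in a real separable Hilbert space $\mathcal H$, and let
$$Z_n(t)=n^{-1/2}\sum_{i=1}^{\lfloor nt\rfloor}X_i,\qquad t\in[0,1].$$
Under short-range dependence, $Z_n$ converges weakly to a Brownian motion $W$ in $\mathcal H$; see Jirak (2013). The covariance operator $\Omega$ of $W(1)$ is the sum of all autocovariance operators. Since $\Omega$ is unknown, the law of $W$ is often estimated by resampling.

For functional data this has been done with blocks by Sharipov et al. (2016) and with dependent multipliers by Dette et al. (2020) and Wegner and Wendler (2024). Heinrichs and Rodríguez (2026) treat block multipliers under local stationarity, and Rademacher et al. (2026) develop a frequency domain bootstrap. The autoregressive sieve bootstrap (Bühlmann, 1997; Kreiss et al., 2011) satisfies an invariance principle in fixed dimension by Park (2002) and Chang et al. (2006). Its functional version, the FSB, is due to Paparoditis (2018).

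The work closest to ours is Paparoditis, Wegner and Wendler (2024), henceforth PWW. Their Theorem 2.1 states that the FSB partial sum process converges weakly to $W$, in probability. It assumes fourth moments, summable cumulants, distinct eigenvalues $\lambda_j$ with gaps $\alpha_j$, and several conditions on the tuning parameters, among them
$$m^3=O(p),\qquad \frac{p^7}{\sqrt n\,\lambda_m^2}\Big(\sum_{j\le m}\alpha_j^{-2}\Big)^{1/2}\to0. \tag{1}$$
We know of no error bound for this bootstrap approximation. Mies and Steland (2023) give bounds for a different method in $\mathbb R^d$, which simulates from block estimates of the covariance.

Our first aim is to determine the accuracy of the FSB. Theorem 2.1 gives consistency in the Wasserstein distance for a wider class of processes than that of PWW. Theorem 2.2, the main result, gives an explicit error bound under a scale-invariant assumption. Small eigenvalues and small gaps cost nothing in this bound. For Gaussian data with polynomial or geometric eigenvalue decay, (1) can then be replaced by $mp\log^7n=o(n)$. Theorem 2.3 gives matching minimax lower bounds. Our second aim is to carry these bounds over to the CUSUM test.

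Several known ideas enter the proofs.

- Estimation errors are measured relative to a regularized covariance operator, as in ridge regression (Caponnetto and De Vito, 2007), and are bounded by the method of Rudelson (1999).
- Two autoregressive fits are compared by a matrix version of Korous's argument for orthogonal polynomials (Szegő, 1975, Section 7.1).
- The population fit is analyzed by a forward-backward decomposition in the spirit of Gordin (1969) and Lyons and Zheng (1988). Rakhmanov (1987) has a related scalar convergence result.
- As in Park (2002), the bootstrap series is reduced to its innovations by the Beveridge–Nelson decomposition (Phillips and Solo, 1992), and these are coupled with Gaussian variables.

The coupling of Zaitsev (1998) depends too strongly on the dimension for our purpose. We therefore prove an auxiliary one, Lemma A.4, from the dyadic scheme of Komlós et al. (1975) and the embedding method of Eldan et al. (2020). We claim no novelty for that lemma.

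Section 2 describes the procedure and states the results. Section 3 treats change-point detection. All proofs are in the appendix.

## 2 Notation and Main Result

Adjoints are marked by $\dagger$, and $xy^\dagger=\langle\cdot,y\rangle x$. Spaces are complexified where needed. The operator, Hilbert–Schmidt and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_N$. For a random element, $\|Y\|_q=(\mathbb E\|Y\|^q)^{1/q}$. Throughout, $n\ge8$ and $\ell=\log n$.

Put $C_h=\mathbb EX_hX_0^\dagger$ and $f(\omega)=\sum_hC_he^{-ih\omega}$, so that $\Omega=f(0)$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $C_0$, with orthonormal eigenvectors $v_j$. Ties are allowed. We consider only $m$ with $\lambda_m>0$ and set
$$\tau_m^2=\sum_{j>m}\lambda_j,\qquad d_m=m+\tau_m^2/\lambda_m .$$
If $\lambda_j\asymp j^{-b}$ or $\lambda_j\asymp b^{-j}$ for some $b>1$, then $d_m\asymp m$.

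For two processes $Z,Z'$ on $[0,1]$, define
$$\mathcal W_r(Z,Z')=\inf\Big(\mathbb E\sup_{t}\|Z(t)-Z'(t)\|^r\Big)^{1/r},$$
with the infimum over all couplings of their laws. For a bootstrap process we use the law given the data. The distance increases with $r$, and convergence in it implies weak convergence.

### 2.1 The FSB Procedure

The algorithm is that of PWW. Let $\hat X_t=X_t-\bar X_n$ for $1\le t\le n$ and $\hat X_t=0$ otherwise, and let $\hat C_h=n^{-1}\sum_t\hat X_{t+h}\hat X_t^\dagger$.

**Step 1:** Let $\hat V$ be the span of $m$ leading eigenvectors of $\hat C_0$, and let $\hat P$ be the projection onto $\hat V$.

**Step 2:** Fit a VAR($p$) model to the $m$-dimensional series $\hat P\hat X_t$ by the Yule–Walker equations. Compute the residuals for $t=p+1,\dots,n$ and center them.

**Step 3:** Let $\xi^*_t$ be the stationary solution of the fitted recursion, driven by i.i.d. draws from the centered residuals. Independently, draw $U_t^*$ i.i.d. from $(I-\hat P)\hat X_1,\dots,(I-\hat P)\hat X_n$. Put $X_t^*=\xi_t^*+U_t^*$.

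**Step 4:** Put $Z_n^*(t)=n^{-1/2}\sum_{i\le nt}X_i^*$.

If the sample block Toeplitz matrix of lags $0,\dots,p$ is singular, we set $Z_n^*=0$. This does not happen on the events considered below.

### 2.2 Bootstrap validity

Suppose that $X_t=G(\epsilon_t,\epsilon_{t-1},\dots)$ with $G$ measurable and $\epsilon_t$ i.i.d. Define
$$X_t^{[j]}=\mathbb E(X_t\mid\epsilon_t,\dots,\epsilon_{t-j+1}),\qquad X_t^{[0]}=0,\qquad D_j=X_0-X_0^{[j]} .$$

**Assumption 2.1.** $\sum_{j\ge0}\|D_j\|_q<\infty$ for some $q>2$.

This is $L^q$-$M$ approximability in the sense of Hörmann and Kokoszka (2010). It implies $\sum_h\|C_h\|_N<\infty$. The condition on $m$ and $p$ involves an operator $Q$ that fixes the scale of the analysis. The algorithm does not use $Q$.

**Assumption 2.2.** We have $p\to\infty$ and $\tau_m\to0$. There are a bounded positive operator $Q$ with bounded inverse and numbers $\kappa,d\ge1$, $q\in(2,\ell]$, all nonrandom and possibly depending on $n$, such that:

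(i) $\sum_j\|\operatorname{Cov}(Q^{-1/2}D_j)\|^{1/2}\le\sqrt\kappa$ and $\sum_j\|Q^{-1/2}D_j\|_q\le\sqrt{\kappa d}$.

(ii) With probability tending to one, $\langle f(\omega)x,x\rangle\ge\langle Qx,x\rangle$ for all $\omega$ and all $x$ in the complexification of $\hat V$.

(iii) $\varepsilon_n:=\ell^3\,\kappa\min(p,\kappa^2)\sqrt{d\,(p/n)^{1-2/q}}\to0$.

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, $\mathcal W_2(Z_n^*,W)\to0$ in probability.*

**Remark 2.1.** Consider the setting of PWW, where $q=4$. Let $P_m$ project onto the span of $v_1,\dots,v_m$, and let $\delta_m$ be the lower bound of $f$ on this span. If $\delta_m\ge c\lambda_m^{4/3}p^{-2}$ for some $c>0$, and $m,p\to\infty$, then the second condition in (1) alone implies Assumption 2.2.

To see this, take $Q=\delta_mI/4$, $d=1$ and $\kappa=C/\delta_m$. We have $\|\hat C_0-C_0\|=O_P(n^{-1/2})$ by Hörmann and Kokoszka (2010, Theorem 3.1). Hence $\|\hat P-P_m\|=O_P(n^{-1/2}/\alpha_m)=o_P(\delta_m^{1/2})$, which gives (ii). Since $\alpha_m\le\lambda_m$, (1) gives $p^7\lambda_m^{-3}=o(\sqrt n)$. Therefore
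$$\varepsilon_n\le C\ell^3n^{-1/4}p^{13/4}\lambda_m^{-4/3}\le C\ell^3n^{-1/4}(p^7\lambda_m^{-3})^{13/28}\to0 .$$
Their conditions on cumulants, innovation laws and autoregressive coefficients are thus not needed, nor is $m^3=O(p)$. We do not claim that their assumptions imply ours when $\delta_m$ is smaller than stated.

For the error bound, we measure each projection $\langle X_t,x\rangle$ in units of its own standard deviation. Let $\mathcal E=\{x\in\mathcal H:\langle C_0x,x\rangle\le1\}$. Then $\varrho_h=\sup_{x,y\in\mathcal E}|\langle C_hx,y\rangle|$ is the largest canonical correlation at lag $h$.

**Assumption 2.3.** There are $L\ge1$, $\nu\ge0$, $s\ge1/2$ and $q_0\in(2,\infty]$ such that $\mathbb E\|X_0\|^2\le L$ and:

(i) $\sum_j\sup_{x\in\mathcal E}\|\langle D_j,x\rangle\|_q\le Lq^\nu$ for all finite $q\in[2,q_0]$.

(ii) $f(\omega)\ge C_0/L$ for all $\omega$.

(iii) $\sum_{h\ge1}h^s\varrho_h\le L$.

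**Remark 2.2.**

(i) Let $X_t=\sum_j\Psi_j\epsilon_{t-j}$ with centered innovations that have covariance $\Sigma$ and satisfy $\|\langle\epsilon_0,x\rangle\|_q\le Cq^\nu\|\langle\epsilon_0,x\rangle\|_2$. Suppose $\Psi_j\Sigma^{1/2}=\Sigma^{1/2}N_j$, where $\sum_jj^{\max(s,1)}\|N_j\|<\infty$ and $\sum_jN_jz^j$ is invertible for $|z|=1$. Then $C_0$ and $f$ lie between two positive multiples of $\Sigma$, and Assumption 2.3 holds whatever $\Sigma$ is. Gaussian innovations give $\nu=1/2$ and $q_0=\infty$.

(ii) For finite $q_0$, the assumption also holds if the standardized scores are independent copies of a scalar, possibly nonlinear, process that satisfies it.

(iii) Part (ii) of the assumption is stronger than the full rank condition of PWW. It excludes nearly exact linear relations between standardized scores at different times.

With the convention $2/\infty=0$, define
$$R_n=R_n(m,p)=\ell^{4+\nu}\Big\{\sqrt{d_m(p/n)^{1-2/q_0}}+p^{-s}+\tau_m\Big\}.$$

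**Theorem 2.2.** *Let Assumption 2.3 hold.*

*(a) If $q_0<\infty$ and $R_n\to0$, then $\mathcal W_\ell(Z_n^*,W)=O_P(R_n)$.*

*(b) If $q_0=\infty$, there are $c,C>0$, depending only on $L,\nu,s$, such that with probability at least $1-2/n$,*
$$\mathcal W_\ell(Z_n^*,W)\le CR_n(m,p)\quad\text{for all }(m,p)\text{ with }R_n(m,p)\le c .$$

Part (b) holds simultaneously in $(m,p)$, so it covers every data-driven choice within the stated range. For consistency alone, $m$ and $p$ may also grow arbitrarily slowly.

**Corollary 2.1.** *Under Assumption 2.3, let $p\to\infty$, $\tau_m\to0$ and*
$$\ell^{6+2\nu}\,d_m\,(p/n)^{1-2/q_0}\to0. \tag{2}$$
*Then Assumptions 2.1 and 2.2 hold, and so $\mathcal W_2(Z_n^*,W)\to0$ in probability.*

If $q_0=\infty$ and $d_m\asymp m$, condition (2) reads $mp=o(n/\ell^{6+2\nu})$. Only the logarithm can be improved here. Indeed, the Yule–Walker matrix is the Gram matrix of $mp$ vectors in $\mathbb R^{n+p-1}$, so it is singular once $(m-1)p\ge n$.

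We turn to optimality of the rate. Let $\dim\mathcal H=\infty$ and fix $s\ge1/2$. Consider the Gaussian processes that satisfy Assumption 2.3 with $L=5$, $\nu=1/2$ and $q_0=\infty$. Let $\mathcal P_m$ contain those for which $C_0$ has rank $m$. Let $\mathcal P_{\rm geo}$ contain those with $2^{1-j}\le\lambda_j\le2^{2-j}$ for all $j$.

**Theorem 2.3.** *Let either $\mathcal P=\mathcal P_m$ with $1\le m\le n$ and $\rho_n=(m/n)^{s/(2s+1)}$, or $\mathcal P=\mathcal P_{\rm geo}$ with $m=\lceil\log_2n\rceil$ and $\rho_n=n^{-s/(2s+1)}$. There are $c,C>0$, depending only on $s$, with the following properties.*

*(a) Every estimator $\hat{\mathcal L}$ of the law of $W$ based on $X_1,\dots,X_n$ satisfies*
$$\sup_{\mathcal P}\mathrm P\big(\mathcal W_2(\hat{\mathcal L},W)\ge c\rho_n\big)\ge1/4 .$$

*(b) If $\ell^5\rho_n\le c$, the FSB with this $m$ and $p=\lceil\rho_n^{-1/s}\rceil$ satisfies*
$$\sup_{\mathcal P}\mathrm P\big(\mathcal W_2(Z_n^*,W)>C\ell^5\rho_n\big)\le2/n .$$

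For $\lambda_j\asymp j^{-b}$ and $q_0=\infty$, optimizing Theorem 2.2 gives the rate $n^{-1/(2+1/s+2/(b-1))}$ up to logarithms. We do not claim that this rate is minimax, and we have not optimized the powers of $\ell$.

## 3 Change Point Detection

### 3.1 Behavior under the Null-Hypothesis

Suppose now that we observe $Y_t=X_t+\mu_n1\{t>k^\star\}$ and test $\mathrm H_0:\mu_n=0$ with
$$T_n=\max_{1\le k<n}n^{-1/2}\Big\|\sum_{t\le k}(Y_t-\bar Y_n)\Big\| .$$
Let $T_n^*$ be this statistic computed from the FSB series generated from $Y_1,\dots,Y_n$. For fixed $\alpha\in(0,1)$, the test rejects when $T_n$ exceeds the conditional $(1-\alpha)$-quantile $C^*_{1-\alpha}$ of $T_n^*$. Let $C_{1-\alpha}$ be the corresponding quantile of $T=\sup_t\|W(t)-tW(1)\|$.

**Theorem 3.1.** *Let $\mathrm H_0$ hold.*

*(a) Under Assumptions 2.1 and 2.2, $\mathrm P(T_n>C^*_{1-\alpha})\to\alpha$.*

*(b) Under Assumption 2.3 with $R_n\to0$, we have $C^*_{1-\alpha}-C_{1-\alpha}=O_P(R_n)$.*

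*(c) If, in addition to the conditions of (b), $q_0=\infty$ and $X_t=\sum_{j\ge0}\Psi_j\epsilon_{t-j}$ is a linear process, then*
$$\mathcal W_\ell(Z_n^*,Z_n)=O_P(R_n),\qquad \mathrm P(T_n>C^*_{1-\alpha})=\alpha+O(R_n).$$

With geometric eigenvalue decay and suitable $m$ and $p$, the error in level in (c) is $O(n^{-s/(2s+1)})$ up to logarithms. The exponent approaches $1/2$ as $s$ grows.

### 3.2 Consistency under local alternatives

Put $\zeta_n=\sqrt p\,\|(C_0+\lambda_mI)^{-1/2}\mu_n\|$, which is at most $\sqrt{p/\lambda_m}\,\|\mu_n\|$.

**Theorem 3.2.** *Under Assumption 2.3, Theorem 2.2 holds for the FSB applied to $Y_1,\dots,Y_n$, with $R_n$ replaced by $R_n+\ell^4\zeta_n$. If this quantity tends to zero, $k^\star/n\to t^\star\in(0,1)$ and $\sqrt n\|\mu_n\|\to\infty$, then $\mathrm P(T_n>C^*_{1-\alpha})\to1$.*

For $\mu_n=n^{-r}\mu$, PWW obtain consistency of the test when $1/4<r<1/2$. Under Assumption 2.3 and polynomial or geometric decay, we may take $p$ and $1/\lambda_m$ to be of the order of large powers of $\ell$. This single choice covers all $0<r<1/2$.

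# Supplementary Material

## A Proofs

The constants $c,C$ are absolute in Lemmas A.1–A.5. Elsewhere they may depend on $L,\nu,s$. We use the following notation.

- $\mathcal F_t=\sigma(\epsilon_i:i\le t)$, $M=\sum_j\|D_j\|_2$ and $\vartheta_j=\|\operatorname{Cov}(Q^{-1/2}D_j)\|^{1/2}$. The $\vartheta_j$ are nonincreasing, so $(j+1)\vartheta_j\le\sqrt\kappa$. Also, $\mathbb E(X_j\mid\mathcal F_0)=\mathbb E(X_j-X_j^{[j]}\mid\mathcal F_0)$.
- $K=\kappa\min(p,\kappa^2)$ and $a=\sqrt{d(p/n)^{1-2/q}}$. Thus $\varepsilon_n=\ell^3Ka$, and $p/n\le a^2$ when $a\le1$.
- $\hat\tau^2=\operatorname{tr}((I-\hat P)\hat C_0)$ and $\tilde\tau^2=\operatorname{tr}((I-P_m)\hat C_0)$. These satisfy
$$\hat\tau^2\le\tilde\tau^2\le n^{-1}\sum_{t\le n}\|(I-P_m)X_t\|^2. \tag{3}$$
- $\mathsf B$ is the backshift, and $\|\cdot\|_\infty$ is the supremum of the operator norm over the unit circle.
- $W_S$ is a Brownian motion with covariance $S$, and $\mathfrak b(S,S')$ is the Wasserstein distance of order two between $N(0,S)$ and $N(0,S')$.

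Replacing a centered pair $(Y,Y')$ by a Gaussian pair with the same joint covariance shows that $\mathfrak b(\operatorname{Cov}Y,\operatorname{Cov}Y')\le\|Y-Y'\|_2$. Together with Doob's inequality this gives, for $N\ge0$ and $r\ge2$,
$$\begin{gathered}\mathfrak b(AA^\dagger,BB^\dagger)\le\|A-B\|_{HS},\qquad \mathfrak b(ANA^\dagger,AA^\dagger)\le\|N-I\|\,\|A\|_{HS},\\ \mathcal W_r(W_S,W_{S'})\le C\sqrt r\,\mathfrak b(S,S').\end{gathered} \tag{4}$$
We often use that a maximum over $n^C$ variables increases a common $L^\ell$ bound only by a constant factor.

**Proof of Theorems 2.1 and 2.2 and Corollary 2.1:** We need two known inequalities.

**Theorem A.1** (Pinelis, 1994; Marcinkiewicz–Zygmund). *For independent centered Hilbert space valued $Y_i$ and $r\ge2$, the $L^r$ norm of $\max_k\|\sum_{i\le k}Y_i\|$ is bounded by each of*
$$C\sqrt r\Big(\sum_i\|Y_i\|_2^2\Big)^{1/2}+Cr\big\|\max_i\|Y_i\|\big\|_r\qquad\text{and}\qquad C\sqrt r\Big(\sum_i\|Y_i\|_r^2\Big)^{1/2}.$$

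**Theorem A.2** (Lust-Piquard, 1986; see Rudelson, 1999). *For Hermitian $k\times k$ matrices $A_i$, independent random signs $\sigma_i$ and $r\ge1$,*
$$\Big\|\sum_i\sigma_iA_i\Big\|_r\le C\sqrt{r+\log k}\,\Big\|\sum_iA_i^2\Big\|^{1/2}.$$

We use Theorem A.2 in the following form. Let $u_1,\dots,u_N$ be independent random maps from a finite set $\mathbb G$ to a Hilbert space, with $N|\mathbb G|\le n^5$, and let $2\le q\le2\ell$. Suppose $\|\sum_i\mathbb Eu_iu_i^\dagger\|\le\mu$ on $\mathbb G$ and $\|\max_{\mathbb G}\|u_i\|\|_q\le\beta$ for all $i$. Then
$$\Big\|\max_{\mathbb G}\Big\|\sum_i(u_iu_i^\dagger-\mathbb Eu_iu_i^\dagger)\Big\|\Big\|_{q/2}\le C\big(N^{1/q}\beta\sqrt{\ell\mu}+\ell N^{2/q}\beta^2\big). \tag{5}$$
Indeed, symmetrize and apply Theorem A.2 conditionally to $A_i=\bigoplus_{\mathbb G}u_iu_i^\dagger$. These operators act on a space of dimension at most $N|\mathbb G|$, and $\sum A_i^2\le\max\|A_i\|\sum A_i$. By Hölder's inequality, the left side $x$ of (5) satisfies $x\le C\sqrt\ell N^{1/q}\beta\sqrt{x+\mu}$. This implies (5).

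Next we define the autoregressive fits. For a bounded Hermitian $m\times m$ function $g$ and polynomials $P_1,P_2$ with $m$ columns, put
$$\langle P_1,P_2\rangle_g=\frac1{2\pi}\int_{-\pi}^\pi P_1(e^{-i\omega})g(\omega)P_2(e^{-i\omega})^\dagger\,d\omega .$$
Suppose this form is positive definite on the space $\mathcal R_p$ of row polynomials of degree at most $p$. Let $A$ minimize $\Sigma=\langle A,A\rangle_g$ among $m\times m$ polynomials of degree at most $p$ with $A(0)=I$. Equivalently, the rows of $A$ are orthogonal to $z\mathcal R_{p-1}$; these are the Yule–Walker equations. We call $\phi=\Sigma^{-1/2}A$ the *fit* to $g$. By Whittle (1963), $\phi$ is invertible on the closed unit disc, and $(\phi^\dagger\phi)^{-1}$ has the same Fourier coefficients as $g$ up to lag $p$.

Let the rows of $\tilde\phi$ be an orthonormal basis of $\mathcal R_p\ominus\mathcal R_{p-1}$. Put $\mathcal K_\zeta(z)=\sum_ie_i(\zeta)^\dagger e_i(z)$ for an orthonormal basis $(e_i)$ of $\mathcal R_{p-1}$. Computing the reproducing kernel of $\mathcal R_p$ once from $z\mathcal R_{p-1}$ and once from $\mathcal R_{p-1}$ gives the Christoffel–Darboux formula (see Damanik et al., 2008)
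$$(1-\bar\zeta z)\mathcal K_\zeta(z)=\phi(\zeta)^\dagger\phi(z)-\tilde\phi(\zeta)^\dagger\tilde\phi(z). \tag{6}$$
In particular, $\Theta(\zeta)=\tilde\phi(\zeta)\phi(\zeta)^{-1}$ is unitary for $|\zeta|=1$.

Call an $m$-dimensional subspace $V\subset\mathcal H$ *admissible* if the inequality in Assumption 2.2(ii) holds on its complexification. Choose a basis $(w_i)$ of $V$ that is orthonormal for $\langle Q\cdot,\cdot\rangle$, and put $y_t=(\langle X_t,w_i\rangle)_{i\le m}$. Then $y_t$ is the image of $Q^{-1/2}X_t$ under a contraction. The projection of $X_t$ onto $V$ is $P_VX_t=\Lambda y_t$ for a linear bijection $\Lambda:\mathbb R^m\to V$. With $c_h=\mathbb Ey_hy_0^\dagger$, admissibility means $g:=\sum_hc_he^{-ih\omega}\ge I$. Let $\phi$ be the fit to this $g$ and put
$$\Omega_V=\Lambda\phi(1)^{-1}\big(\Lambda\phi(1)^{-1}\big)^\dagger .$$
These population quantities are computed for fixed $V$ and only then evaluated at $V=\hat V$.

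The theorems rest on six lemmas. Assumption 2.2(i) is in force in Lemmas A.1, A.2 and A.5.

**Lemma A.1.** *Let $\gamma\ge1$ and $\gamma\ell^2a\le1$. There is a random self-adjoint trigonometric polynomial $\Delta$ whose coefficient of $e^{-ih\omega}$ is $Q^{-1/2}(\hat C_h-C_h)Q^{-1/2}$ for $|h|\le p$, such that with probability at least $1-\gamma^{-q/2}$,*
$$\|\Delta\|_\infty\le C\gamma\ell^2\kappa a,\qquad H:=\max_b\sum_{t=b}^{b+p}\|Q^{-1/2}\hat X_t\|^2\le C\gamma n\kappa a^2. \tag{7}$$

**Lemma A.2.** *For admissible $V$:*

*(i) $\|\phi\|_\infty^2\le C\min(p,\kappa^2)$.*

*(ii) $\|\phi(\zeta)^{-1}\|\le2\sqrt\kappa$ and $\|\Lambda\phi(\zeta)^{-1}\|_{HS}\le2M$ for $|\zeta|=1$.*

*(iii) $\mathfrak b(\Omega_V,\Omega)\to0$ along every sequence with $p\to\infty$ and $\operatorname{tr}((I-P_V)C_0)\to0$.*

**Lemma A.3.** *Let $g,\hat g$ be bounded Hermitian matrix functions, and suppose the fit $\phi$ to $g$ exists. If $\eta=\|\phi\|_\infty^2\|\hat g-g\|_\infty\log(2p)\le c$, then the fit $\hat\phi$ to $\hat g$ exists. Moreover, on the unit circle all singular values of $\hat\phi\phi^{-1}$ lie in $[1-C\eta,1+C\eta]$.*

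**Lemma A.4.** *Let $u_i$ be i.i.d. centered vectors in $\mathbb R^m$ with covariance $I$ and $\|u_1\|_{2\ell}\le\beta$. For linear $A:\mathbb R^m\to\mathcal H$, the process $Z(t)=n^{-1/2}A\sum_{i\le nt}u_i$ satisfies*
$$\mathcal W_\ell(Z,W_{AA^\dagger})\le C\ell^3\beta\|A\|_{HS}/\sqrt n .$$

**Lemma A.5.** *If $\gamma\varepsilon_n\le c$, (7) holds and $\hat V$ is admissible, then the Yule–Walker fit exists and*
$$\mathcal W_r(\hat PZ_n^*,W_{\Omega_{\hat V}})\le CM\sqrt r\,\gamma\varepsilon_n,\qquad 2\le r\le\ell .$$

**Lemma A.6.** *Under Assumption 2.3, put $Q=(C_0+\lambda_mI)/(3L)$ and $q=\min(q_0,\ell)$. Then Assumption 2.1 holds, $M\le C$, and Assumption 2.2(i) holds with $\kappa=3\cdot4^\nu L^3$ and $d=q^{2\nu}d_m$. If $\|\Delta\|_\infty\le3/7$, then $\hat V$ is admissible and*
$$\mathfrak b(\Omega_{\hat V},\Omega)\le C\big(p^{-s}\log(2p)+\tau_m+\tilde\tau\big).$$

To prove Theorem 2.1, fix $\gamma$. For large $n$, on the event of Lemma A.5, Doob's inequality for the $U_t^*$ and (4) give
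$$\mathcal W_2(Z_n^*,W)\le2\hat\tau+CM\gamma\varepsilon_n+C\,\mathfrak b(\Omega_{\hat V},\Omega).$$
By (3), $\mathbb E\hat\tau^2\le\tau_m^2\to0$. Also $\operatorname{tr}((I-\hat P)C_0)\le\hat\tau^2+\|\hat C_0-C_0\|_N$, and the last norm tends to zero by the ergodic theorem in the space of nuclear operators. So $\mathfrak b(\Omega_{\hat V},\Omega)\to0$ in probability by Lemma A.2(iii). The event has probability at least $1-1/\gamma-o(1)$, and $\gamma$ is arbitrary. This proves Theorem 2.1.

With the choices of Lemma A.6 we have $\varepsilon_n\le C\ell^{3+\nu}\sqrt{d_m(p/n)^{1-2/q_0}}$ for $p\le n$, because $n^{1/\ell}=e$. Under (2), Lemma A.1 gives $\|\Delta\|_\infty\to0$ in probability. Corollary 2.1 now follows from Lemma A.6.

For Theorem 2.2, note that (3) and Assumption 2.3(i) give $\|\tilde\tau\|_q\le Lq^\nu\tau_m$. Suppose $\gamma\varepsilon_n\le c$. With probability at least $1-2\gamma^{-q/2}$, both (7) and $\tilde\tau\le\sqrt\gamma Lq^\nu\tau_m$ hold. By Theorem A.1, the conditional $L^\ell$ norm of $\sup_t\|(I-\hat P)Z_n^*(t)\|$ is at most $C\sqrt\ell\,\hat\tau+C\ell\sqrt{\|Q\|H/n}$, and $\|Q\|\le1$. On this event, Lemmas A.5 and A.6 and (4) therefore give
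$$\mathcal W_\ell(Z_n^*,W)\le C\gamma R_n .$$
This proves (a). For (b), we have $q=\ell$. Take $\gamma=e^6$, so that $\gamma^{-q/2}=n^{-3}$, and sum the exceptional probabilities over the at most $n^2$ pairs $(m,p)$. ∎

**Proof of Lemma A.1:** Replacing $X_t$ by $Q^{-1/2}X_t$, we may assume $Q=I$. For $i\le j$ we have $D_j=D_i-\mathbb E(D_i\mid\epsilon_0,\dots,\epsilon_{1-j})$. Hence $\|D_j\|_q\le2\|D_i\|_q$, and so $(j+1)\|D_j\|_q\le2\sqrt{\kappa d}$.

For $j\in\{1,2,4,\dots\}$, put $Y_t^j=X_t^{[j]}-X_t^{[\lfloor j/2\rfloor]}$ if $1\le t\le n$, and $Y_t^j=0$ otherwise. These variables are centered, and they are independent along each residue class of $t$ modulo $j$. They satisfy $\|\operatorname{Cov}Y_t^j\|\le C\kappa/j^2$ and $\|Y_t^j\|_q\le C\sqrt{\kappa d}/j$.

Fix $l\in\{p,2p\}$, and let $\mathbb G$ consist of $7l$ equally spaced frequencies. By Bernstein's inequality, the supremum norm of a trigonometric polynomial of degree at most $l$ is at most twice its maximum over $\mathbb G$. Define
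$$J_b^j(\omega)=l^{-1/2}\sum_{t=b+1}^{b+l}Y_t^je^{-it\omega},\qquad J_b=\sum_jJ_b^j,\qquad \tilde f_l=n^{-1}\sum_bJ_bJ_b^\dagger .$$
At most $3n$ indices $b$ contribute. The function $\tilde f_l$ is the lag window estimator with weights $(1-|h|/l)_+$, computed from the uncentered data.

Split the sum defining $J_b^j$ into its at most $\min(j,l)$ residue classes. With $w_j=\sqrt{\min(j,l)}/j$ we get
$$\|\mathbb EJ_b^j(J_b^j)^\dagger\|\le C\kappa w_j^2,\qquad\big\|\max_{\mathbb G}\|J_b^j\|\big\|_q\le C\sqrt{\ell\kappa d}\,w_j. \tag{8}$$
For the second bound, symmetrize each class and apply Theorem A.1 with $r=\ell$ to the signs.

For $i\le j$, put $u_b^\pm=\kappa^{-1/2}(J_b^i/w_i\pm J_b^j/w_j)$. These maps are independent along residue classes of $b$ modulo $l+j$. There are at most $k=\min(l+j,3n)$ classes, each with at most $6n/k$ members. Apply (5) to each class, with $\mu=Cn/k$ and $\beta=C\sqrt{\ell d}$. Since $\ell a\le1$, summing over the classes gives
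$$\Big\|\max_{\mathbb G}\Big\|n^{-1}\sum_b\big(u_b^\pm(u_b^\pm)^\dagger-\mathbb Eu_b^\pm(u_b^\pm)^\dagger\big)\Big\|\Big\|_{q/2}\le C\ell a\,(1+j/l)^{1-2/q}.$$
By polarization, $J_b^i(J_b^j)^\dagger+J_b^j(J_b^i)^\dagger=\frac12\kappa w_iw_j\{u_b^+(u_b^+)^\dagger-u_b^-(u_b^-)^\dagger\}$. Over dyadic indices, $\sum_iw_i\le C$ and $\sum_jw_j(1+j/l)^{1-2/q}\le Cq\le C\ell$. Therefore
$$\big\|\,\|\tilde f_l-\mathbb E\tilde f_l\|_\infty\big\|_{q/2}\le C\ell^2\kappa a .$$
Put $f_l=\sum_h(1-|h|/l)_+C_he^{-ih\omega}$. Since $\|C_h\|\le\vartheta_0\vartheta_{|h|}$, we have $\|f_l\|_\infty\le2\kappa$ and $\|\mathbb E\tilde f_l-f_l\|_\infty\le2\kappa l/n\le4\kappa a$.

The argument for (8), with $l=n$, gives $\|\bar X_n\|_q\le C\sqrt{\ell\kappa d/n}$. Each window in the definition of $H$ is covered by two of at most $2n/p$ fixed blocks of length $p+1$. So the uncentered version of $H$ has $L^{q/2}$ norm at most $C(n/p)^{2/q}p\kappa d=Cn\kappa a^2$. By Markov's inequality, with probability at least $1-\gamma^{-q/2}$ the following hold together: $\|\tilde f_l-f_l\|_\infty\le C\gamma\ell^2\kappa a$ for both $l$; the bound on $H$ for the uncentered data; and
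$$p\,e_n^2\le C\gamma\ell\kappa a^2,\qquad e_n:=\max_{1\le t\le n}\|\hat X_t-X_t\|. \tag{9}$$

Let $\hat f_l$ be the estimator computed from the $\hat X_t$. Centering moves each $J_b$ by at most $\sqrt l\,e_n$. Thus
$$\|\hat f_l-\tilde f_l\|_\infty\le2\|\tilde f_l\|_\infty^{1/2}\sqrt{3l}\,e_n+3le_n^2\le C\gamma\ell\kappa a .$$
By (9), centering also preserves the bound on $H$. Finally take $\Delta=2(\hat f_{2p}-f_{2p})-(\hat f_p-f_p)$, whose lag weights equal one for $|h|\le p$. ∎

**Proof of Lemma A.2:** (i) Write $\phi=\sum_j\phi_jz^j$. From $g\ge I$ and $\langle\phi,\phi\rangle_g=I$ we get $\sum_j\phi_j\phi_j^\dagger\le I$. Hence $\|\phi\|_\infty^2\le p+1$.

By the Yule–Walker equations, the coefficients of $e^{-ik\omega}$ in $\phi g$ vanish for $1\le k\le p$. Thus
$$\phi g=\sum_{j=0}^p\phi_je^{-ij\omega}\Big(\sum_{h\le-j}+\sum_{h>p-j}\Big)c_he^{-ih\omega}.$$
With $r_k=\|\sum_{h\ge k}c_he^{-ih\omega}\|_\infty$, it follows that $\|\phi\|_\infty\le\|\phi g\|_\infty\le2(\sum_{k\ge0}r_k^2)^{1/2}$.

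For a unit vector $x$, put $\pi_i(x)=\|\mathbb E(x^\dagger y_i\mid\mathcal F_0)-\mathbb E(x^\dagger y_i\mid\mathcal F_{-1})\|_2$. Orthogonality of martingale differences gives $\sum_{i\ge k}\pi_i(x)^2\le\vartheta_k^2$ and $|x^\dagger c_hx'|\le\sum_{i\ge0}\pi_{i+h}(x)\pi_i(x')$. For $k\ge1$, the Cauchy–Schwarz inequality on dyadic blocks yields
$$\sum_{i\ge k}\pi_i(x)\le t_k:=\sum_{j\ge0}(2^jk)^{1/2}\vartheta_{2^jk}\le\kappa^{1/4}\sum_{j\ge0}\vartheta_{2^jk}^{1/2}.$$
Put $t_0=\vartheta_0+t_1$. Monotonicity gives $\sum_{k\ge1}\vartheta_{2^jk}\le2^{-j}\sqrt\kappa$, so $\sum_{k\ge0}t_k^2\le C\kappa$ by Minkowski's inequality. Since $r_k\le t_0t_k$, we conclude that $\|\phi\|_\infty\le C\kappa$.

(ii) Fix $|\zeta|=1$ and put $\mathsf r_t=\sum_{k\ge1}\zeta^k\mathbb E(y_{t+k}\mid\mathcal F_t)$. Then $\mathbb E(y_0+\mathsf r_0\mid\mathcal F_{-1})=\bar\zeta\mathsf r_{-1}$. Let $\Pi_{[i,k]}$ be the $L^2$ projection onto the span of the coordinates of $y_i,\dots,y_k$. Write $\Pi_{[1-p,0]}\mathsf r_0=\Gamma(\mathsf B)y_0$ with a matrix polynomial $\Gamma$. By stationarity, $\Pi_{[-p,-1]}(y_0+\mathsf r_0)=\bar\zeta\mathsf B\Gamma(\mathsf B)y_0$.

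Let $e=\phi(\mathsf B)y_0$ and $\tilde e=\tilde\phi(\mathsf B)y_0$ be the standardized forward and backward innovations. Put $K_+=\mathbb E(y_0+\mathsf r_0)e^\dagger$ and $K_-=\mathbb E\,\mathsf r_0\tilde e^\dagger$. Computing $\Pi_{[-p,0]}(y_0+\mathsf r_0)$ in two ways gives
$$\bar\zeta\mathsf B\Gamma(\mathsf B)y_0+K_+e=y_0+\Gamma(\mathsf B)y_0+K_-\tilde e .$$
The coordinates of $y_{-p},\dots,y_0$ are linearly independent, so this is an identity between polynomials in $\mathsf B$. Evaluating it at $\zeta$ removes $\Gamma$ and leaves
$$\phi(\zeta)^{-1}=K_+-K_-\Theta(\zeta). \tag{10}$$
Bessel's inequality gives $\|K_\pm\|\le\sum_k\vartheta_k\le\sqrt\kappa$ and $\|\Lambda K_\pm\|_{HS}\le M$. This proves (ii).

(iii) Take $\zeta=1$ and put $\mathsf R_t=\sum_{k\ge1}\mathbb E(X_{t+k}\mid\mathcal F_t)$. Let $\Pi_t$ be the projection onto the closed span of $\{\langle X_i,x\rangle:i\le t,\ x\in\mathcal H\}$, acting coordinatewise on $\mathcal H$-valued variables. The variables $\mathsf D_t=(\Pi_t-\Pi_{t-1})(X_t+\mathsf R_t)$ are stationary and uncorrelated, and
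$$X_t=\mathsf D_t+\Pi_{t-1}\mathsf R_{t-1}-\Pi_t\mathsf R_t .$$
Hence $\operatorname{Cov}\mathsf D_0=\Omega$.

Along the given sequence, $\|(I-P_V)X_0\|_2\to0$. Thus $\Pi_{[-p,0]}$ and $\Pi_{[1-p,0]}$ converge strongly to $\Pi_0$, and $\Pi_{[-p,-1]}$ converges strongly to $\Pi_{-1}$. Indeed, their ranges lie in the limiting spaces and approximate every generator. Moreover, $P_V\mathsf R_0\to\mathsf R_0$ in $L^2$ by dominated convergence, because
$$\|(I-P_V)\mathbb E(X_k\mid\mathcal F_0)\|_2\le\min\{\|(I-P_V)X_0\|_2,\|D_k\|_2\}.$$
Consequently, in $L^2$,
$$\Lambda K_+e=(\Pi_{[-p,0]}-\Pi_{[-p,-1]})P_V(X_0+\mathsf R_0)\to\mathsf D_0,\qquad\Lambda K_-\tilde e=(\Pi_{[-p,0]}-\Pi_{[1-p,0]})P_V\mathsf R_0\to0 .$$
By (10) and (4), $\mathfrak b(\Omega_V,\Omega)\le\|\Lambda K_-\|_{HS}+\|\Lambda K_+e-\mathsf D_0\|_2\to0$. ∎

**Proof of Lemma A.3:** Put $E=\hat g-g$. We have $\pm E\le2\eta(\phi^\dagger\phi)^{-1}$, and $(\phi^\dagger\phi)^{-1}$ defines the same form on $\mathcal R_p$ as $g$. So the forms of $g$ and $\hat g$ on $\mathcal R_p$ agree up to factors $1\pm2\eta$. Hence $\hat\phi=\hat\Sigma^{-1/2}\hat A$ exists, and minimality gives $(1-2\eta)\Sigma\le\hat\Sigma\le(1+2\eta)\Sigma$.

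Put $F=\Sigma^{-1/2}\hat A\phi^{-1}$. The rows of $(F-I)\phi=\Sigma^{-1/2}(\hat A-A)$ lie in $z\mathcal R_{p-1}$. For $|\zeta|=1$, so do the rows of
$$k_\zeta(z)=\bar\zeta z\,(\phi(\zeta)^\dagger)^{-1}\mathcal K_\zeta(z)=\bar\zeta z\,\frac{\phi(z)-\Theta(\zeta)^\dagger\tilde\phi(z)}{1-\bar\zeta z},$$
where we used (6). The reproducing property and the two sets of Yule–Walker equations give
$$F(\zeta)-I=\langle(F-I)\phi,k_\zeta\rangle_g=\langle F\phi,k_\zeta\rangle_g=-\langle F\phi,k_\zeta\rangle_E .$$
The numerator in $k_\zeta$ has degree at most $p$, vanishes at $\zeta$, and is bounded by $2\|\phi\|_\infty$ on the circle. By Bernstein's inequality, $\|k_\zeta(z)\|\le C\|\phi\|_\infty\min(p,|z-\zeta|^{-1})$. Integrating, we obtain $\|F-I\|_\infty\le C\eta\|F\|_\infty$. For small $c$ this implies $\|F-I\|_\infty\le C\eta$. The claim follows from $\hat\phi\phi^{-1}=\hat\Sigma^{-1/2}\Sigma^{1/2}F$. ∎

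**Proof of Lemma A.4:** Note that $\beta\ge1$. Let $N$ be the power of two in $[n^2,2n^2)$. We rearrange $u_1,\dots,u_N$ by visiting the dyadic intervals $\mathcal I\subset\{1,\dots,N\}$ with $|\mathcal I|\ge2$ one at a time, larger ones first. Each interval carries a list of $|\mathcal I|$ vectors, and the largest carries the original list.

At $\mathcal I$, group the list into consecutive pairs, and let $b_i$ be the first member of pair $i$ minus the second. Take new independent real Brownian motions $B_i$, with exit times $\theta_i$ from $(-1,1)$. If $B_i(\theta_i)=1$, send the first member to position $i$ of the left half of $\mathcal I$ and the second to position $i$ of the right half. Otherwise exchange the two.

The signs are independent of the $u_i$. So every list, and also the final arrangement, is i.i.d. with the law of $u_1$. In the final arrangement, the sum over the left half of $\mathcal I$ minus the sum over the right half is $H_{\mathcal I}=\sum_ib_iB_i(\theta_i)$.

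The martingale $\sum_ib_iB_i(t\wedge\theta_i)$ has quadratic variation density $S(t)=\sum_ib_ib_i^\dagger1\{\theta_i>t\}$. On an extension of the probability space it equals $\int_0^tS^{1/2}d\tilde B$ for a Brownian motion $\tilde B$ in $\mathbb R^m$ (Karatzas and Shreve, 1991, Theorem 3.4.2). We put everything constructed before $\mathcal I$ into the initial $\sigma$-field, so $\tilde B$ is independent of it.

We have $\mathbb ES(t)=\mu(t)I$ with $\mu(t)=|\mathcal I|\,\mathrm P(\theta_1>t)$, and $\int_0^\infty\mu=|\mathcal I|$. Therefore the vectors $G_{\mathcal I}=\int_0^\infty\sqrt\mu\,d\tilde B$ are independent, with laws $N(0,|\mathcal I|I)$.

By (5) with $q=2\ell$, $\|S-\mu I\|_\ell\le C(\beta\sqrt{\ell\mu}+\ell\beta^2)$. Also $\|S^{1/2}-\sqrt\mu I\|$ is bounded by both $\|S-\mu I\|/\sqrt\mu$ and $\|S-\mu I\|^{1/2}$. Using the first bound if $\mu\ge\ell\beta^2$ and the second otherwise, we get
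$$\|S(t)^{1/2}-\sqrt{\mu(t)}I\|_\ell\le C\beta\sqrt\ell .$$
Since $\mathrm P(\theta_1>t)\le Ce^{-ct}$, the same norm is also at most $CN\beta e^{-ct/\ell}$. We use this last bound for $t\ge C\ell^2$. Itô's formula gives $\|\int\Phi\,d\tilde B\|_\ell^2\le\ell\int\big\|\|\Phi\|_{HS}\big\|_\ell^2\,dt$ for adapted $\Phi$. Hence
$$\|A(H_{\mathcal I}-G_{\mathcal I})\|_\ell\le C\ell^2\beta\|A\|_{HS}.$$

Take an independent $G_0\sim N(0,NI)$. By orthogonality of the Haar system, the sequence with total sum $G_0$ and half-differences $G_{\mathcal I}$ is i.i.d. standard normal. For any sequence, the $k$th partial sum is $k/N$ times the total sum plus a combination of at most $\log_2N$ half-differences, with coefficients in $[0,1/2]$. For $k\le n$, the total sums contribute at most $C\sqrt\ell\beta\|A\|_{HS}$ in $L^\ell$, by Theorem A.1 and $N\ge n^2$.

After applying $A$, the maximal difference of the first $n$ partial sums is thus at most $C\ell^3\beta\|A\|_{HS}$ in $L^\ell$. Divide by $\sqrt n$ and interpolate the Gaussian sums by Brownian bridges. The interpolation adds at most $C\sqrt{\ell/n}\,\|A\|_{HS}$. ∎

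**Proof of Lemma A.5:** Fix the data and take $V=\hat V$. Let $\hat y_t$ be the coordinates of $\hat X_t$, defined like $y_t$. Let $\hat g$ be $g$ plus the compression of $\Delta$ to the orthonormal vectors $Q^{1/2}w_i$. Up to lag $p$, the coefficients of $\hat g$ are the sample autocovariances of $\hat y_t$. The Yule–Walker equations are equivariant under changes of basis, so the fit $\hat\phi$ to $\hat g$ is the fit of Step 2.

By (7) and Lemma A.2(i), Lemma A.3 applies with $\eta\le C\gamma\varepsilon_n$. With $\psi=\Lambda\hat\phi^{-1}$, Lemma A.2 then gives
$$\|\hat\phi\|_\infty^2\le CK/\kappa,\qquad\|\hat\phi^{-1}\|_\infty^2\le C\kappa,\qquad\sup_{|z|=1}\|\psi(z)\|_{HS}\le CM. \tag{11}$$

Consider first the residuals. Put $\hat u_t=\hat\phi(\mathsf B)\hat y_t$ for $1\le t\le n+p$. Then $\sum_t\hat u_t=0$ and $n^{-1}\sum_t\hat u_t\hat u_t^\dagger=\langle\hat\phi,\hat\phi\rangle_{\hat g}=I$. A single $\hat u_t$ depends on at most $p+1$ consecutive $\hat y$'s, and so does each of the blocks $t\le p$ and $t>n$. By Parseval's identity,
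$$\max\Big\{\max_t\|\hat u_t\|^2,\ \sum_{t\le p}\|\hat u_t\|^2,\ \sum_{t>n}\|\hat u_t\|^2\Big\}\le U:=\|\hat\phi\|_\infty^2H\le C\gamma nKa^2 .$$
Let $u_t^*$ be the draws from the centered versions of $\hat u_{p+1},\dots,\hat u_n$, so that $\xi_t^*=\psi(\mathsf B)u_t^*$. The subtracted mean has squared norm at most $4pU/(n-p)^2$. Hence $\|u_t^*\|\le2\sqrt U$, and the covariance $S^*$ of $u_t^*$ satisfies
$$\|S^*-I\|\le C(p+U)/n\le C\gamma\varepsilon_n\le1/2 .$$
We also record that $\sqrt{U/n}+\sqrt{pK/n}\le C\gamma\varepsilon_n/\ell^3$.

Consider next the dependence. Put $\chi(z)=(\psi(z)-\psi(1))/(z-1)=\sum_{j\ge0}\chi_jz^j$ and $\mathsf r_t^*=\chi(\mathsf B)u_t^*$. Then
$$\sum_{t\le k}\xi_t^*=\psi(1)\sum_{t\le k}u_t^*+\mathsf r_0^*-\mathsf r_k^* .$$
From $\psi'=-\psi\hat\phi'\hat\phi^{-1}$, Bernstein's inequality and (11), we get $\|\psi'\|_{HS}\le CMp\sqrt K$ on the circle. Thus $\|\chi(z)\|_{HS}\le CM\min(p\sqrt K,|z-1|^{-1})$. Since $pK\le n$, this gives $\sum_j\|\chi_j\|_{HS}^2\le CM^2pK$ and $\max_j\|\chi_j\|\le CM\ell$. By Theorem A.1,
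$$n^{-1/2}\big\|\max_{0\le k\le n}\|\mathsf r_k^*\|\big\|_\ell\le CM\big(\sqrt{\ell pK/n}+\ell^2\sqrt{U/n}\big)\le CM\gamma\varepsilon_n .$$

Finally, apply Lemma A.4 to $(S^*)^{-1/2}u_t^*$, with $A=\psi(1)(S^*)^{1/2}$ and $\beta=C\sqrt U$. Together with the last display, this shows $\mathcal W_\ell(\hat PZ_n^*,W_{AA^\dagger})\le CM\gamma\varepsilon_n$. Put $A_0=\Lambda\phi(1)^{-1}$ and $O=\phi(1)\hat\phi(1)^{-1}$. Then $AA^\dagger=A_0OS^*O^\dagger A_0^\dagger$ and $\Omega_{\hat V}=A_0A_0^\dagger$. By Lemma A.3, $\|OS^*O^\dagger-I\|\le C\gamma\varepsilon_n$. Now (4) completes the proof. ∎

**Proof of Lemma A.6:** Let $s_j(q)$ be the $j$th summand in Assumption 2.3(i). Expanding in the eigenvectors of $C_0$ and using Minkowski's inequality, we get $\|D_j\|_q^2\le Ls_j(q)^2$ and
$$\vartheta_j^2\le3Ls_j(2)^2,\qquad\|Q^{-1/2}D_j\|_q^2\le3Ls_j(q)^2\sum_k\frac{\lambda_k}{\lambda_k+\lambda_m}\le3Ls_j(q)^2d_m .$$
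This proves the first assertions.

Suppose $\|\Delta\|_\infty\le3/7$. Averaging over $\omega$ gives $\pm(\hat C_0-C_0)\le(C_0+\lambda_mI)/7$. Hence $P_m\hat C_0P_m\ge\frac57P_mC_0P_m$, and the $m$th eigenvalue of $\hat C_0$ is at least $\frac57\lambda_m$. A complex unit vector $x$ in $\hat V$ therefore satisfies
$$\tfrac57\lambda_m\le\langle\hat C_0x,x\rangle\le\tfrac87\langle C_0x,x\rangle+\tfrac17\lambda_m .$$
So $\lambda_m\le2\langle C_0x,x\rangle$, and $\langle Qx,x\rangle\le\langle C_0x,x\rangle/L\le\langle f(\omega)x,x\rangle$. Thus $\hat V$ is admissible.

We next bound the error caused by the projection. From $P_mC_0P_m\le2P_m\hat C_0P_m$,
$$\|(I-\hat P)C_0^{1/2}\|_{HS}\le\tau_m+\sqrt2\,\|(I-\hat P)P_m\hat C_0^{1/2}\|_{HS}\le\tau_m+\sqrt2(\hat\tau+\tilde\tau).$$
Assumption 2.3(iii) gives $\Omega\le(1+2L)C_0$. By (3) and (4), $\mathfrak b(\hat P\Omega\hat P,\Omega)\le C(\tau_m+\tilde\tau)$.

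It remains to compare $\Omega_{\hat V}$ with $\hat P\Omega\hat P=\Lambda g(0)\Lambda^\dagger$. We have $\|c_h\|\le3L\varrho_{|h|}$, so $\sum_h(1+|h|^s)\|c_h\|\le C$. Put $k=\lceil s\rceil-1$. Then $g$ has $k$ bounded derivatives, and the $k$th is Hölder continuous of order $s-k$. These bounds are in operator norm and do not depend on $m$. Since $g\ge I$, the product rule gives the same for $g^{-1}$.

Jackson's theorem is proved by convolution with a real scalar kernel, so it holds for functions with values in any Banach space. It yields a Hermitian trigonometric polynomial $G_p$ of degree at most $p$ with $\|G_p-g^{-1}\|_\infty\le Cp^{-s}$. For $p\ge p_0(L,s)$ we have $cI\le G_p\le2I$.

By the matrix Fejér–Riesz theorem, $G_p=\phi_\circ^\dagger\phi_\circ$ for a polynomial $\phi_\circ$ of degree at most $p$ that is invertible on the closed disc. Thus $G_p^{-1}$ is the spectral density of a stable VAR($p$), and its fit is $\phi_\circ$ up to a constant unitary factor. Apply Lemma A.3 with $G_p^{-1}$ in the role of $g$ and $g$ in the role of $\hat g$. It shows that $(\phi^\dagger\phi)^{-1}$ lies between $(1\pm Cp^{-s}\log(2p))\,g$. By (4),
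$$\mathfrak b(\Omega_{\hat V},\hat P\Omega\hat P)\le Cp^{-s}\log(2p).$$
For $p<p_0$ this bound is trivial, because both operators have bounded trace by Lemma A.2(ii) and $\Omega\le(1+2L)C_0$. ∎

**Proof of Theorem 2.3:** On $\mathcal P_m$ we have $d_m=m$ and $\tau_m=0$. On $\mathcal P_{\rm geo}$ we have $d_m\le m+2$ and $\tau_m^2\le4/n$. In both cases $R_n\le C\ell^5\rho_n$, so (b) follows from Theorem 2.2(b).

For (a), consider first $\mathcal P_m$. There is a set $\mathcal N$ of at least $\max(4,e^{cm^2})$ symmetric $m\times m$ matrices of norm at most one, with pairwise Hilbert–Schmidt distances at least $c\sqrt m$. For bounded $m$, take four multiples of the identity. For large $m$, at least half of all symmetric sign matrices have norm at most $C\sqrt m$. By Hoeffding's inequality, a Hamming ball whose radius is a quarter of the number of free entries contains a proportion at most $e^{-m^2/16}$ of all symmetric sign matrices. Greedy selection and rescaling give $\mathcal N$.

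Let $p=\lceil(n/m)^{1/(2s+1)}\rceil$ and $\delta=c_0p^{-s}$ with $c_0\le1/2$. Let the $\epsilon_t$ be standard normal in $\mathbb R^m\subset\mathcal H$. For $N\in\mathcal N$, define
$$X_t=m^{-1/2}\Big(\epsilon_t+\frac\delta pN\sum_{j=1}^p\epsilon_{t-j}\Big).$$
On $\mathbb R^m$ we have $I\le mC_0\le\frac54I$ and $\frac14I\le mf\le\frac94I$. For $1\le j\le p$ we have $\sup_{x\in\mathcal E}\|\langle D_j,x\rangle\|_2\le\delta/\sqrt p$ and $\varrho_j\le2\delta/p$. Both quantities vanish for $j>p$. Since $s\ge1/2$, the process belongs to $\mathcal P_m$.

Let $S$ be the covariance matrix of $\sqrt m(X_1,\dots,X_n)$. Its eigenvalues lie in $[1/4,9/4]$. So the Kullback–Leibler divergence from the model with $N=0$ is at most
$$C\|S-I\|_{HS}^2\le Cn\int_{-\pi}^\pi\|mf-I\|_{HS}^2\,d\omega\le Cnm\delta^2/p\le Cc_0^2m^2 .$$
For small $c_0$ this is at most $\frac14\log|\mathcal N|$. By Fano's inequality, every rule for identifying $N$ errs with probability at least $1/4$ for some $N$.

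Here $\Omega=m^{-1}(I+\delta N)^2$. For distinct $N,N'$ we get
$$\|\Omega-\Omega'\|_{HS}\ge m^{-1}(2\delta-2\delta^2)\|N-N'\|_{HS}\ge c\delta/\sqrt m .$$
For any coupling $(Y,Y')$ of the two normal laws, $\Omega-\Omega'=\mathbb E(Y-Y')Y^\dagger+\mathbb EY'(Y-Y')^\dagger$. Hence
$$\|\Omega-\Omega'\|_{HS}\le(\|\Omega\|^{1/2}+\|\Omega'\|^{1/2})\|Y-Y'\|_2\le3m^{-1/2}\|Y-Y'\|_2 .$$
Thus $\mathcal W_2(W_\Omega,W_{\Omega'})\ge\mathfrak b(\Omega,\Omega')\ge c\delta$, and $\delta\asymp\rho_n$. An estimator within half this distance of the true law would identify $N$. This proves (a) for $\mathcal P_m$.

For $\mathcal P_{\rm geo}$, use the construction with $m=1$. On the orthogonal complement, add independent Gaussian white noise with eigenvalues $2^{1-j}$, $j\ge2$. The resulting processes lie in $\mathcal P_{\rm geo}$. The divergences are unchanged, and the distances do not decrease. ∎

**Proof of Theorem 3.1:** Under either set of assumptions $\Omega\ne0$. So the distribution function $F$ of $T$ satisfies $F(0)=0$ and $0<F<1$ on $(0,\infty)$. Gaussian measures are log-concave (Borell, 1974), so $\log F$ is concave. It is negative and tends to zero, so its one-sided derivatives are positive and finite. Hence $F$ is continuous, and it is bi-Lipschitz near $C_{1-\alpha}$. In this proof, constants may also depend on $\Omega$ and $\alpha$.

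The map $z\mapsto\sup_t\|z(t)-tz(1)\|$ is 2-Lipschitz. For a partial sum process $z$, it differs from the CUSUM statistic by at most $\|z(1)\|/n$. Part (a) now follows from Theorem 2.1 and from $Z_n\Rightarrow W$, which holds under Assumption 2.1 (Jirak, 2013).

If $\mathcal W_\ell(Z_n^*,W)\le\gamma R_n$ with $\gamma\ge1$, Markov's inequality gives a coupling in which $|T_n^*-T|\le C\gamma R_n$ except with probability $1/n$. Since $R_n\ge n^{-1/2}$, it follows that $|C^*_{1-\alpha}-C_{1-\alpha}|\le C\gamma R_n$ for large $n$. With Theorem 2.2 this proves (b). For $q_0=\infty$, the bound holds with a fixed $\gamma$ and probability at least $1-2/n$.

For (c), take $\mathsf R_t$ from the proof of Lemma A.2(iii). By linearity, $\mathsf M_t=X_t+\mathsf R_t-\mathsf R_{t-1}$ is a function of $\epsilon_t$ alone. So the $\mathsf M_t$ are i.i.d. with covariance $\Omega$. Assumption 2.3(i) gives $\|\mathsf R_t\|_q\le Cq^\nu$ and $\|\langle\mathsf M_t,x\rangle\|_q\le Cq^\nu\langle C_0x,x\rangle^{1/2}$.

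Since $\Omega\ge C_0/L$, Lemma A.4 applies to the standardized $P_m\mathsf M_t$ with $\beta=C\ell^\nu\sqrt m$. Bounding the partial sums of $(I-P_m)\mathsf M_t$ by Theorem A.1 and using (4), we obtain
$$\mathcal W_\ell(Z_n,W)\le C\ell^{3+\nu}\big(\sqrt{m/n}+\tau_m\big)\le CR_n .$$
This gives the first claim. It also gives a coupling with $|T_n-T|\le CR_n$ except with probability $1/n$. Therefore $\mathrm P(T_n>C^*_{1-\alpha})$ lies between $1-F(C_{1-\alpha}+CR_n)-3/n$ and $1-F(C_{1-\alpha}-CR_n)+3/n$. Both bounds equal $\alpha+O(R_n)$. ∎

**Proof of Theorem 3.2:** The centered observations are now $\hat X_t=X_t-\bar X_n+b_t\mu_n$ with $|b_t|\le1$. Use the choices of Lemma A.6, but enlarge $d$ so that $a$ increases by $\zeta_n$. Assumption 2.2(i) still holds, and $p\|Q^{-1/2}\mu_n\|^2=3L\zeta_n^2\le\kappa a^2$. So (9) remains true, and with it Lemma A.1.

The quantity $\tilde\tau$ increases by at most $\|\mu_n\|\le C\zeta_n$. Lemmas A.5 and A.6 are deterministic statements about any centered sample that satisfies their hypotheses. The proof of Theorem 2.2 therefore applies, with $\varepsilon_n$ increased by $C\ell^3\zeta_n$. This gives the first assertion.

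If $R_n+\ell^4\zeta_n\to0$, it follows that $C^*_{1-\alpha}\to C_{1-\alpha}$ in probability. On the other hand, taking $k=k^\star$ in the definition of $T_n$ shows
$$T_n\ge\sqrt n\,\|\mu_n\|\,\frac{k^\star}n\Big(1-\frac{k^\star}n\Big)-O_P(1),$$
and the right side tends to infinity in probability. ∎
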